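\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\begin{document}
\title{A Short Convergence Proof for the Augmented Subspace Scheme\\
with Weak Galerkin Finite Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Guan, Xie and Zhou proved that one step of their augmented subspace schemes for
weak Galerkin eigenvalue problems multiplies the error by at most an explicit factor of
order $\eta_a^2(W_H)$, provided that the target eigenvalue is separated from the discarded
Ritz values. Here $\eta_a(W_H)$ is the approximation constant of the coarse space.
This paper gives a short proof of that result with the same constants and no further
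hypotheses. For the first $k$ eigenpairs, one Cauchy--Schwarz inequality controls both the
Rayleigh--Ritz step and the linear solve, so no separate error theory for Ritz vectors is
needed. A single interior eigenpair takes one more test function. We also prove
$\eta_a(W_H)\le CH$ directly, for convex domains, Lipschitz coefficients and nested
shape-regular meshes. This gives the factor $CH^2$ when the separation is uniform.
\end{abstract}

\section{Introduction}
A finite element eigenvalue problem usually costs much more to solve than the boundary
value problem on the same mesh. Augmented subspace methods reduce the former to the latter.
They alternate linear solves on the fine mesh with a Rayleigh--Ritz step on a small space,
which is spanned by a coarse finite element space and the solutions just computed. These
methods grew out of the multilevel correction scheme of Lin and Xie \cite{LinXie}, and a
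parallel version is given in \cite{XuXieZhang}. He, Hong, Xie, Yue and You \cite{He} derived
the energy norm estimates for Ritz vectors on which the later analysis rests, motivated by
a theorem of Saad \cite[Theorem 4.6]{Saad}. Dang, Wang, Xie and Zhou \cite{Dang} proved, for
conforming elements, that the convergence factor is of second order in the approximation
constant of the coarse space.

The weak Galerkin (WG) method is due to Wang and Ye \cite{WangYe}, and it was applied to
eigenvalue problems in \cite{Zhai}. Feng, Guan, Xie and Zhou \cite{FGXZ} combined a fine WG
space with a coarse conforming linear space $W_H$. Their main result
\cite[Theorem 3.1]{FGXZ} concerns the scheme for the first $k$ eigenpairs. Let $e_\ell$ be
the difference between the $i$-th discrete eigenfunction, $i\le k$, and its energy projection
onto the span of the $\ell$-th iterates. Then
\begin{equation}\label{intro}
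\|e_{\ell+1}\|_a\le \bar\lambda_i
\sqrt{1+\frac{\eta_a^2(W_H)}{\bar\lambda_{k+1}\delta_{\ell+1}^2}}
\left(1+\frac{1}{\bar\lambda_{k+1}\delta_\ell}\right)\eta_a^2(W_H)\,\|e_\ell\|_a .
\end{equation}
Here the $\bar\lambda_j$ are the discrete eigenvalues, and $\delta_\ell$, assumed positive,
is the distance from $1/\bar\lambda_i$ to the reciprocals of the Ritz values discarded at
step $\ell$. A companion result \cite[Theorem 3.2]{FGXZ} treats one eigenpair anywhere in the
spectrum.

The proofs in \cite{Dang,FGXZ} first develop an error theory for Ritz vectors. They expand
the error in the Ritz basis, compute its coefficients from an identity of Strang and Fix,
and sum them by Bessel's inequality, once in the energy norm and once in $L^2$. A separate
argument, with an auxiliary $L^2$ projection and a comparison function, then treats the
linear solve. The proof for Crouzeix--Raviart elements in \cite{Guan} dispenses with the
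auxiliary projection, but it relies on the same error theory for Ritz vectors.

The contribution of this paper is a proof of \eqref{intro} that does not need that theory.
The two halves of an iteration have the same effect: \emph{each makes a subspace
$L^2$-orthogonal to the current iterates}. The Rayleigh--Ritz step does this for the span of
the discarded Ritz vectors, and the linear solve does it for the orthogonal complement of the
next augmented subspace. Hence the inequality that \cite{Dang,FGXZ,Guan} use for the linear
solve also governs the Rayleigh--Ritz step. The gap $\delta_\ell$ then appears when one term is
moved to the left-hand side, much as in the proof of the $\sin\theta$ theorem of Davis and
Kahan \cite{DavisKahan}. The only other ingredients are the min-max principle and the
Aubin--Nitsche argument. We also replace the proof of $\eta_a(W_H)\le CH$ in \cite{FGXZ}, which
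uses WG error estimates and a discrete norm equivalence, by a direct computation.

Section \ref{S2} fixes the discretization. Section \ref{S3} proves both theorems. The proof of
\eqref{intro} consists of Lemma \ref{lem} and the paragraph after Theorem \ref{thmk}.
Section \ref{S4} derives the order in $H$ on convex domains, and Section \ref{S5} concludes.

\section{Discretization by the WG method}\label{S2}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded polygonal or polyhedral domain, and let
$A$ be a bounded, symmetric, uniformly positive definite matrix function. We consider
\[
-\nabla\cdot(A\nabla u)=\lambda u\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\]
We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ inner product and $\|\cdot\|_m$ for the
$H^m(\Omega)$ norm.

Let $\mathcal T_h$ be a simplicial mesh, $r\ge0$ and $s\in\{r,r+1\}$. The WG space $V_h$
consists of the pairs $v=\{v_0,v_b\}$ with $v_0\in\mathcal P_r(K)$ on each element $K$,
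$v_b\in\mathcal P_s(S)$ on each side (edge or face) $S$, and $v_b=0$ on $\partial\Omega$. Put
$G_r(K)=[\mathcal P_r(K)]^d+\mathbf x\,\mathcal P_r(K)$ if $s=r$, and
$G_r(K)=[\mathcal P_{r+1}(K)]^d$ if $s=r+1$. The weak gradient $\nabla_wv|_K\in G_r(K)$ is
determined by
\begin{equation}\label{grad}
(\nabla_wv,\mathbf p)_K=-(v_0,\nabla\cdot\mathbf p)_K
+\langle v_b,\mathbf p\cdot\mathbf n\rangle_{\partial K},\qquad\forall\,\mathbf p\in G_r(K).
\end{equation}
Set
\[
a_h(v,w)=(A\nabla_wv,\nabla_ww),\quad b_h(v,w)=(v_0,w_0),\quad
\|v\|_a^2=a_h(v,v),\quad\|v\|_b^2=b_h(v,v).
\]
The form $a_h$ is an inner product on $V_h$ \cite[Section 5]{WangYe}. \emph{Orthogonality
refers to $a_h$ unless stated otherwise.} Since $b_h$ is only semidefinite, we work with
reciprocal eigenvalues. There are an orthonormal basis $\bar u_1,\dots,\bar u_{N_h}$ of $V_h$
and numbers $\bar\mu_1\ge\dots\ge\bar\mu_{N_h}\ge0$ such that
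\begin{equation}\label{eig}
b_h(\bar u_j,v)=\bar\mu_j\,a_h(\bar u_j,v),\qquad\forall v\in V_h .
\end{equation}
The WG eigenvalues are $\bar\lambda_j=1/\bar\mu_j$, for those $j$ with $\bar\mu_j>0$.

Assume that $\mathcal T_h$ refines a coarse simplicial mesh $\mathcal T_H$, and let
$W_H\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions on
$\mathcal T_H$. We regard $W_H$ as a subspace of $V_h$ by identifying $w$ with the pair of its
$L^2$ projections onto $\mathcal P_r(K)$ and $\mathcal P_s(S)$. For $r\ge1$ this pair is just
$w$ and its trace. In \eqref{grad} we have $\nabla\cdot\mathbf p\in\mathcal P_r(K)$ and
$\mathbf p\cdot\mathbf n\in\mathcal P_s(S)$, so the projections may be dropped there, and
integration by parts gives
\begin{equation}\label{embed}
\nabla_ww=\nabla w,\qquad\forall w\in W_H .
\end{equation}

For $f\in L^2(\Omega)$, define $T_hf\in V_h$ by $a_h(T_hf,v)=(f,v_0)$ for all $v\in V_h$. The
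approximation constant of the coarse space is
\[
\eta=\eta_a(W_H)=\sup_{\|f\|_0=1}\ \inf_{w\in W_H}\|T_hf-w\|_a .
\]
If $v\in V_h$ is orthogonal to $W_H$, then $\|v\|_b^2=a_h(T_hv_0-w,v)$ for every $w\in W_H$.
Choosing the best $w$ gives the Aubin--Nitsche inequality
\begin{equation}\label{AN}
\|v\|_b\le\eta\|v\|_a\qquad\text{for all }v\perp W_H .
\end{equation}

\section{Augmented subspace method and its error estimates}\label{S3}
We begin with the scheme of \cite{FGXZ} for the lowest part of the spectrum.

\begin{algo}[First $k$ eigenpairs]\label{algk}
Given $\widehat u_1^{(1)},\dots,\widehat u_k^{(1)}\in V_h$, repeat the following for
$\ell=1,2,\dots$
\begin{enumerate}
\item Let $V_{H,h}^{(\ell)}$ be the span of $W_H$ and the functions $\widehat u_j^{(\ell)}$.
Its Ritz vectors $u_1^{(\ell)},u_2^{(\ell)},\dots$ form an orthonormal basis of
$V_{H,h}^{(\ell)}$ with
\begin{equation}\label{ritz}
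b_h(u_j^{(\ell)},v)=\mu_j^{(\ell)}a_h(u_j^{(\ell)},v),\qquad\forall v\in V_{H,h}^{(\ell)},
\end{equation}
where $\mu_1^{(\ell)}\ge\mu_2^{(\ell)}\ge\cdots$. Keep the first $k$ Ritz vectors and discard
the others.
\item For each kept vector, find $\widehat u_j^{(\ell+1)}\in V_h$ such that
\begin{equation}\label{solve}
b_h(u_j^{(\ell)},v)=\mu_j^{(\ell)}a_h(\widehat u_j^{(\ell+1)},v),\qquad\forall v\in V_h .
\end{equation}
\end{enumerate}
\end{algo}

As in \cite{FGXZ}, it is understood that the kept Ritz values
$\lambda_j^{(\ell)}=1/\mu_j^{(\ell)}$ are finite and that at least one Ritz vector is discarded.
The min-max principle gives
\begin{equation}\label{minmax}
\mu_j^{(\ell)}\le\bar\mu_j .
\end{equation}

Fix a target eigenpair $u=\bar u_i$, $\mu=\bar\mu_i>0$. At step $\ell$, split $u$ orthogonally as
\[
u=x_\ell+z_\ell+q_\ell ,
\]
where $x_\ell$ lies in the span of the kept Ritz vectors, $z_\ell$ lies in the span of the
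discarded ones, and $q_\ell\perp V_{H,h}^{(\ell)}$. Define
\[
e_\ell=u-x_\ell=z_\ell+q_\ell,\qquad
\nu_\ell=\max_{j\text{ discarded}}\mu_j^{(\ell)},\qquad
\delta_\ell=\min_{j\text{ discarded}}\big|\mu-\mu_j^{(\ell)}\big| .
\]
In the notation of \cite{FGXZ}, $e_\ell=\bar u_{i,h}-F_{k,h}^{(\ell)}\bar u_{i,h}$ and
$\delta_\ell=\delta_{k,i,h}^{(\ell)}$. By \eqref{ritz} and \eqref{AN},
\begin{equation}\label{small}
\|z_\ell\|_b\le\sqrt{\nu_\ell}\,\|z_\ell\|_a,\qquad\|q_\ell\|_b\le\eta\|q_\ell\|_a ,
\end{equation}
and therefore
\begin{equation}\label{tri}
\|e_\ell\|_b\le\sqrt{\nu_\ell}\,\|z_\ell\|_a+\eta\|q_\ell\|_a .
\end{equation}
The following lemma treats both steps of the algorithm at once.

\begin{lemma}\label{lem}
Whichever Ritz vectors are kept, we have for every $\ell\ge1$
\begin{equation}\label{key}
\mu\|z_\ell\|_a\le\sqrt{\nu_\ell}\,\|e_\ell\|_b,\qquad
\mu\|q_{\ell+1}\|_a\le\eta\|e_\ell\|_b .
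\end{equation}
\end{lemma}
\begin{proof}
Let $y$ be $z_\ell$ or $q_{\ell+1}$. Taking $v=z_\ell$ in \eqref{ritz}, or $v=q_{\ell+1}$ in
\eqref{solve}, shows that $b_h(u_j^{(\ell)},y)=0$ for every kept vector. Thus $b_h(x_\ell,y)=0$.
Since $y$ is an orthogonal projection of $u$, equation \eqref{eig} gives
\[
\mu\|y\|_a^2=\mu\,a_h(u,y)=b_h(u,y)=b_h(e_\ell,y)\le\|e_\ell\|_b\|y\|_b .
\]
It remains to bound $\|y\|_b$ by \eqref{small}.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.1]{FGXZ}}]\label{thmk}
In Algorithm \ref{algk}, let $1\le i\le k$, $\ell\ge1$ and $\delta_\ell,\delta_{\ell+1}>0$. Then
\begin{equation}\label{main}
\|e_{\ell+1}\|_a\le\bar\lambda_i\sqrt{1+\frac{\bar\mu_{k+1}\eta^2}{\delta_{\ell+1}^2}}
\left(1+\frac{\bar\mu_{k+1}}{\delta_\ell}\right)\eta^2\,\|e_\ell\|_a .
\end{equation}
\end{theorem}
\begin{proof}
Let $m\in\{\ell,\ell+1\}$. By \eqref{minmax}, $\nu_m\le\bar\mu_{k+1}\le\mu$, so
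$\delta_m=\mu-\nu_m$. Insert \eqref{tri} into the first inequality of \eqref{key}, and move the
term $\nu_m\|z_m\|_a$ to the left:
\begin{equation}\label{cone}
\delta_m\|z_m\|_a\le\sqrt{\nu_m}\,\eta\,\|q_m\|_a .
\end{equation}
Inserting \eqref{cone} into $\|e_m\|_a^2=\|z_m\|_a^2+\|q_m\|_a^2$ and into \eqref{tri} gives
\begin{equation}\label{two}
\|e_{\ell+1}\|_a\le\sqrt{1+\frac{\nu_{\ell+1}\eta^2}{\delta_{\ell+1}^2}}\,\|q_{\ell+1}\|_a,
\qquad
\|e_\ell\|_b\le\left(1+\frac{\nu_\ell}{\delta_\ell}\right)\eta\,\|q_\ell\|_a .
\end{equation}
The second inequality of \eqref{key}, namely
$\|q_{\ell+1}\|_a\le\bar\lambda_i\eta\|e_\ell\|_b$, joins these two bounds. Since
$\|q_\ell\|_a\le\|e_\ell\|_a$ and $\nu_m\le\bar\mu_{k+1}$, we obtain \eqref{main}.
\end{proof}

\begin{remark}
The same inequalities give a factor that does not involve the iterates. If
$g=\bar\mu_i-\bar\mu_{k+1}>0$ and $\eta^2\le g$, then Algorithm \ref{algk} satisfies
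\[
\|e_{\ell+1}\|_a\le\frac{\eta^2}{g}\,\|e_\ell\|_a .
\]
To see this, put $\beta=\sqrt{\bar\mu_{k+1}}$, $t=\beta\eta/g$ and
$\psi(\tau)=(\eta+\beta\tau)/\sqrt{1+\tau^2}$. Every $\delta_m$ is at least $g$, so \eqref{cone}
gives $\|z_\ell\|_a=\tau\|q_\ell\|_a$ for some $\tau\in[0,t]$. On this interval $\psi'$ has the
sign of $\beta-\eta\tau\ge0$. Hence \eqref{tri} gives
$\|e_\ell\|_b\le\psi(\tau)\|e_\ell\|_a\le\psi(t)\|e_\ell\|_a$. By \eqref{two} and \eqref{key},
the convergence factor is at most
$\sqrt{1+t^2}\,\bar\lambda_i\eta\,\psi(t)=\bar\lambda_i\eta^2(1+\beta^2/g)=\eta^2/g$.
This refinement is not used below.
\end{remark}

The second scheme of \cite{FGXZ} follows a single eigenpair, which need not be the lowest.

\begin{algo}[One eigenpair]\label{alg1}
Proceed as in Algorithm \ref{algk} with one function $\widehat u^{(\ell)}$. In Step 1, keep only
the Ritz vector $u^{(\ell)}$ whose component along $\widehat u^{(\ell)}$ is largest.
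\end{algo}

The definitions of $e_\ell$, $\nu_\ell$ and $\delta_\ell$ are unchanged. In the notation of
\cite{FGXZ}, we now have $e_\ell=\bar u_h-E_{i,h}^{(\ell)}\bar u_h$ and
$\delta_\ell=\delta_{\lambda,h}^{(\ell)}$. That paper assumes that the kept $\mu_j^{(\ell)}$ is
the one closest to $\mu$. The next theorem holds with or without this assumption.

\begin{theorem}[{\cite[Theorem 3.2]{FGXZ}}]\label{thm1}
In Algorithm \ref{alg1}, let $(\bar\lambda_i,\bar u_i)$ be the target eigenpair, $\ell\ge1$ and
$\delta_\ell,\delta_{\ell+1}>0$. Then
\begin{equation}\label{main1}
\|e_{\ell+1}\|_a\le\bar\lambda_i\sqrt{1+\frac{\bar\mu_1\eta^2}{\delta_{\ell+1}^2}}
\left(1+\frac{\bar\mu_1}{\delta_\ell}\right)\eta^2\,\|e_\ell\|_a .
\end{equation}
\end{theorem}
\begin{proof}
Only \eqref{cone} needs a new proof. Let $m\in\{\ell,\ell+1\}$ and write $z_m=z^-+z^+$, where
$z^-$ collects the components with $\mu_j^{(m)}\le\mu-\delta_m$ and $z^+$ those with
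$\mu_j^{(m)}\ge\mu+\delta_m$. By \eqref{ritz}, the vectors $x_m$, $z^-$, $z^+$ are mutually
orthogonal for both $a_h$ and $b_h$. Testing \eqref{eig} with $y=z^--z^+$ therefore gives
\[
b_h(q_m,y)=\big(\mu\|z^-\|_a^2-\|z^-\|_b^2\big)+\big(\|z^+\|_b^2-\mu\|z^+\|_a^2\big)
\ge\delta_m\|z_m\|_a^2 .
\]
Since $\|y\|_b=\|z_m\|_b$, the left-hand side is at most
$\eta\|q_m\|_a\sqrt{\nu_m}\,\|z_m\|_a$ by \eqref{small}. This proves \eqref{cone}. The rest of
the proof of Theorem \ref{thmk}, including \eqref{two}, now applies with
$\nu_m\le\bar\mu_1$.
\end{proof}

Reversing the sign of the test function on one spectral subspace is a standard device for
indefinite problems; see, for example, \cite{CiarletJr}.

\section{Application to elliptic eigenvalue problems on convex domains}\label{S4}
In this section $\Omega$ is convex, $A$ is Lipschitz, and the nested meshes $\mathcal T_H$ and
$\mathcal T_h$ are shape-regular. This includes the Laplace problem of
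\cite[Section 4]{FGXZ}. We use three textbook facts.
\begin{itemize}
\item[(F1)] For $f\in L^2(\Omega)$, the solution $\phi\in H_0^1(\Omega)$ of
$-\nabla\cdot(A\nabla\phi)=f$ satisfies $\|\phi\|_2\le C\|f\|_0$ \cite[Chapter 3]{Grisvard}.
\item[(F2)] Its nodal interpolant $I_H\phi\in W_H$ satisfies
$\|\nabla(\phi-I_H\phi)\|_0\le CH\|\phi\|_2$ \cite[Chapter 4]{BrennerScott}.
\item[(F3)] For $\sigma\in[H^1(\Omega)]^d$, the Raviart--Thomas interpolant $\Pi_h\sigma$ lies in
$[\mathcal P_r(K)]^d+\mathbf x\,\mathcal P_r(K)$ on each $K\in\mathcal T_h$ and has continuous
normal components. It satisfies $(\nabla\cdot(\sigma-\Pi_h\sigma),p)_K=0$ for all
$p\in\mathcal P_r(K)$, and $\|\sigma-\Pi_h\sigma\|_0\le Ch\|\sigma\|_1$
\cite[Chapter III]{BrezziFortin}.
\end{itemize}
The summation by parts in the next proof is that of Wang and Ye \cite[Lemma 7.2]{WangYe}, who
use it in a similar duality argument on a single mesh.

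\begin{lemma}\label{eta}
Under the assumptions of this section, $\eta_a(W_H)\le C_0H$, where $C_0$ depends only on
$\Omega$, $A$, $r$ and the shape regularity of the meshes.
\end{lemma}
\begin{proof}
Let $\|f\|_0=1$, and let $v$ be the component of $T_hf$ orthogonal to $W_H$. We must bound
$\|v\|_a$. Take $\phi$ from (F1) and put $\sigma=A\nabla\phi$, so that $\|\sigma\|_1\le C$. For
both choices of $s$ we have $\Pi_h\sigma|_K\in G_r(K)$. When \eqref{grad} with
$\mathbf p=\Pi_h\sigma$ is summed over the elements, the terms on interior sides cancel and those
on $\partial\Omega$ vanish. Hence
\[
\|v\|_a^2=(f,v_0)=-(\nabla\cdot\Pi_h\sigma,v_0)=(\Pi_h\sigma,\nabla_wv)
=(\Pi_h\sigma-A\nabla I_H\phi,\nabla_wv),
\]
where the last step uses \eqref{embed} and $v\perp W_H$. The function
$\Pi_h\sigma-A\nabla I_H\phi=(\Pi_h\sigma-\sigma)+A\nabla(\phi-I_H\phi)$ has $L^2$ norm at most
$C(h+H)\le2CH$. Since $\|\nabla_wv\|_0\le C\|v\|_a$, the lemma follows.
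\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of this section, consider Algorithm \ref{algk} with $i\le k$, or
Algorithm \ref{alg1}. Suppose that $\delta_\ell\ge\delta>0$ for all $\ell$. Then
\begin{equation}\label{H2}
\|e_{\ell+1}\|_a\le CH^2\|e_\ell\|_a,\qquad\|e_\ell\|_b\le CH\|e_\ell\|_a ,
\end{equation}
where $C$ depends only on $C_0$, $\Omega$, $\delta$ and upper bounds for $\bar\lambda_i$ and
$\bar\mu_1$. In Algorithm \ref{alg1}, with the sign chosen so that
$a_h(\bar u_i,u^{(\ell+1)})\ge0$, we also have
\[
\|\bar u_i-u^{(\ell+1)}\|_a\le\sqrt2\,CH^2\,\|\bar u_i-u^{(\ell)}\|_a .
\]
\end{corollary}
\begin{proof}
For \eqref{H2}, insert Lemma \ref{eta} into \eqref{main}, \eqref{main1} and \eqref{two}. For the
last estimate, put $c=a_h(\bar u_i,u^{(\ell+1)})\in[0,1]$. Then
$\|\bar u_i-u^{(\ell+1)}\|_a^2=2(1-c)\le2(1-c^2)=2\|e_{\ell+1}\|_a^2$, while
$\|e_\ell\|_a\le\|\bar u_i-u^{(\ell)}\|_a$.
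\end{proof}

\begin{remark}
The number $\delta$ can be expressed through the discrete spectrum. For Algorithm \ref{algk},
\eqref{minmax} allows $\delta=\bar\mu_i-\bar\mu_{k+1}$ whenever this is positive.

For Algorithm \ref{alg1}, assume as in \cite{FGXZ} that the kept $\mu_j^{(\ell)}$ is the one
closest to $\bar\mu_i$, and assume that $g_i=\min_{j\ne i}|\bar\mu_j-\bar\mu_i|>\eta^2$. Then
$\delta=g_i-\eta^2$ is allowed. This follows from the known bound
$\bar\mu_j\le\mu_j^{(\ell)}+\eta^2$ (see Liu \cite{Liu}), whose proof we recall. Choose $v\ne0$ in
${\rm span}\{\bar u_1,\dots,\bar u_j\}$ orthogonal to $u_1^{(\ell)},\dots,u_{j-1}^{(\ell)}$, and
let $w$ be its orthogonal projection onto $V_{H,h}^{(\ell)}$. By \eqref{ritz} and \eqref{AN},
\[
\sqrt{\bar\mu_j}\,\|v\|_a\le\|v\|_b\le\sqrt{\mu_j^{(\ell)}}\,\|w\|_a+\eta\|v-w\|_a
\le\sqrt{\mu_j^{(\ell)}+\eta^2}\,\|v\|_a .
\]
By this bound and \eqref{minmax}, only $\mu_i^{(\ell)}$ can lie at distance less than
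$g_i-\eta^2$ from $\bar\mu_i$. If it does, it is the closest and is kept.
\end{remark}

\section{Concluding remarks}\label{S5}
We have proved the two convergence theorems of \cite{FGXZ}, with their constants, by testing
the discrete eigenvalue equation with components of the target eigenfunction.
Section \ref{S3} uses only a finite-dimensional inner product space, a symmetric positive
semidefinite form, and the inequality \eqref{AN}. It therefore also applies to conforming and
Crouzeix--Raviart discretizations whose coarse space is contained in the fine space. The WG
structure is needed only to bound $\eta_a(W_H)$. As in \cite{FGXZ}, the linear problems
\eqref{solve} are assumed to be solved exactly.

\end{document}
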